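\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\con}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\sign}{sign}

\title{Game Transformations That Use Few Payoff Queries\\
and Preserve Nash Equilibria or Best-Response Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study transformations of $N$-player normal-form games, on fixed strategy
sets, that compute each new payoff from at most $d$ adaptive payoff queries to
the old game. No continuity or computability is assumed. We compare three
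properties, each required for every input game:
\begin{enumerate}
\item[(i)] input and output have equal Nash equilibrium sets;
\item[(ii)] input and output have equal best-response sets;
\item[(iii)] the output is a positive affine transform of the input, with
coefficients that may depend on the input.
\end{enumerate}
Tewolde and Conitzer proved these equivalent when each new payoff is a function
of the single payoff it replaces.

Let $M$ be the least number of pure opponent profiles that a player faces, so
$M=m^{N-1}$ if everyone has $m$ strategies. We prove the equivalence for $d=1$
and for all $d\le M/(2N)-1$, and we show that it fails for $d=2M$. If every
player has at least seven strategies, we obtain the exact threshold for best
responses: (ii) and (iii) are equivalent for all $d\le 2M-1$. Property (i) joins
them in this range if, in addition, each player's new payoffs depend only on her
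own old payoffs.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A system that has to play or analyze a game often benefits from rewriting the
payoffs first. A bimatrix game becomes tractable once it is rewritten, with the
same equilibria, as a zero-sum or rank-one game \cite{MV,HG}. Normalized payoffs
also make different games comparable \cite{MGP}. The usual tool is a positive
affine transformation (PAT), which rescales each player's utility and adds a
term that she cannot influence.

Tewolde and Conitzer \cite{TC} gave a reason for this. They call a
transformation \emph{separable} if it passes each payoff through its own
function $\R\to\R$. Their main theorem says that a separable transformation
preserves the Nash equilibria of all games, or their best-response sets, only if
it is a PAT. They also note that some restriction is needed, since a procedure
that sees the whole game can find dominated strategies and lower their payoffs.

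Many natural transformations see more than one number and much less than the
whole game. Transfers and altruism depend on other players' payoffs. Smoothing a
payoff, or comparing it with a baseline, involves other outcomes. This paper
asks how much of a game a transformation must see before it can do something
that preserves equilibria and is not affine. The answer is roughly the amount
needed to verify that one strategy dominates another. For Nash equilibria we
prove this up to a factor of about $4N$. For best responses, with at least seven
strategies per player, we prove it exactly.

\subsection{Overview}

Sections~\ref{sec:games} and~\ref{sec:trafos} set up the model, in which each
new payoff is computed from at most $d$ payoff queries.
Section~\ref{sec:restr} gives the examples that limit any characterization.
Section~\ref{sec:main} contains the main results, and Section~\ref{sec:lit}
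compares them with other work.

For an illustration, take $n\times n$ bimatrix games $(A,B)$. Let
$\varphi(z)=e^{-1/z}$ for $z>0$ and $\varphi(z)=0$ otherwise. Let
$H_{\mathrm{Dom}}$ change a single entry, namely
\[
a'_{11}=a_{11}-\prod_{k=1}^n\varphi(a_{2k}-a_{1k}).
\]
This uses $2n$ queries and is not affine. It preserves best responses, because
it acts only when row~1 is strictly dominated. For $n\ge7$,
Theorem~\ref{thm:br} says that nothing comparable can be done with $2n-1$
queries per entry: every such transformation that preserves best responses acts
on each game as a PAT. Theorem~\ref{thm:ne} reaches this conclusion from the
preservation of Nash equilibria alone, for up to $n/4-1$ queries per entry.
Different entries may use different queries, so the transformation as a whole
may read the entire game.

The argument of \cite{TC} makes all opponents indifferent and then solves a
Cauchy equation. Neither step is available here: a transformation may react to
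the opponents' payoffs, and its scaling factor may be a nonmeasurable function
of the game. We instead show that any failure of affinity is witnessed on a
small set of outcomes, whatever the payoffs elsewhere. We then choose those
other payoffs so as to create enough equilibria to exclude the witness.

Every statement that is only sketched in the body is proved in full in the
appendices.

\section{Normal-Form Games}\label{sec:games}

Fix $N\ge2$ players with strategy sets $S^i=\{1,\dots,m_i\}$, where $m_i\ge2$.
The elements of $S=\prod_iS^i$ are \emph{outcomes}. Two outcomes are
\emph{neighbors} if they differ in the strategy of exactly one player. Put
$S^{-i}=\prod_{j\ne i}S^j$ and
\[
M:=\min_i|S^{-i}|=\frac{|S|}{\max_i m_i}.
\]
A game is a tuple $G=(u_1,\dots,u_N)$ of functions $u_i:S\to\R$. We write
$G(p)\in\R^N$ for the payoff vector at $p$, and we add games entrywise.

Utilities extend to independent mixed strategies by expectation. The
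best-response set $\BR_{u_i}(s^{-i})$ consists of the mixed strategies that
maximize $u_i(\cdot,s^{-i})$. The set $\NE(G)$ of Nash equilibria consists of
the mixed profiles $s$ with $s^i\in\BR_{u_i}(s^{-i})$ for all $i$.

When a player $i$ is under discussion, we write outcomes as $(a,k)$, with
\emph{row} $a\in S^i$ and \emph{column} $k\in S^{-i}$.

\section{Preliminaries on Game Transformations}\label{sec:trafos}

A \emph{game transformation} is any map $H$ from games on $S$ to games on $S$.
We write $H(G)=(u'_1,\dots,u'_N)$.

\subsection{Game-Wise Affine Transformations}

\begin{defn}
$H$ is \emph{game-wise affine} if for every game $G$ and player $i$ there are
real numbers $\alpha_i(G)$ and $c^i_k(G)$ with
\[
u'_i(a,k)=\alpha_i(G)\,u_i(a,k)+c^i_k(G)\qquad\text{for all }(a,k)\in S.
\]
It is a \emph{game-wise PAT} if all $\alpha_i(G)$ can be chosen positive. It is
a \emph{PAT} if, moreover, all coefficients can be chosen independently of $G$.
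\end{defn}

Such a map multiplies the gain from every unilateral deviation of player $i$ by
$\alpha_i(G)$. This gives the standard fact that a game-wise PAT leaves best
responses and Nash equilibria unchanged.

\subsection{Local Game Transformations}

A \emph{payoff query} names an outcome $p$ and returns the whole vector $G(p)$,
as in \cite{FGGS}.

\begin{defn}
$H$ is \emph{$d$-local} if each new payoff $u'_i(p)$ is produced by its own
deterministic procedure that makes at most $d$ payoff queries. Each query, and
the final output, may be an arbitrary function of the earlier answers.
$H$ is \emph{player-wise} if each $u'_i$ depends only on $u_i$.
\end{defn}

Separable transformations are both $1$-local and player-wise. Most of our
arguments apply to a larger class than the local one.

\begin{defn}
A real function of the game has \emph{order at most $d$} if it is a finite sum
of functions, each depending only on the payoff vectors at some fixed set of at
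most $d$ outcomes. $H$ has order at most $d$ if every $u'_i(p)$ does.
\end{defn}

Polynomial maps of degree at most $d$ are examples. The next lemma is the
familiar fact that decision-tree depth bounds degree \cite{NS}.

\begin{lemma}\label{lem:order}
A $d$-local transformation has order at most $d$.
\end{lemma}
\begin{proof}
Let $f$ be a new payoff. For $|X|\le d$, let $f_X(G)=f(G)$ if the set of
outcomes queried on $G$ is exactly $X$, and $f_X(G)=0$ otherwise. Such a run is
the same on every game that agrees with $G$ on $X$. So $f_X$ depends only on the
payoffs in $X$, and $f=\sum_Xf_X$.
\end{proof}

Following \cite{TC}, we say that $H$ \emph{universally preserves Nash
equilibrium sets} if $\NE(H(G))=\NE(G)$ for all $G$. It \emph{universally
preserves best responses} if $\BR_{u'_i}(s^{-i})=\BR_{u_i}(s^{-i})$ for all $G$,
$i$ and $s^{-i}$.

\section{Discussion of Restrictions}\label{sec:restr}

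Once two queries are allowed, the scaling factors must be allowed to depend on
the game. For example, fix an outcome $p$ and multiply every payoff by
$1+u_2(p)^2$. This is a $2$-local game-wise PAT that is not a PAT. So the most
one can ask is that $H$ never takes a game out of its PAT class.

Even this fails when there are too many queries. Parts (a) and (b) below are
economical versions of the dominated-strategy example in \cite{TC}.

\begin{prop}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] For every $S$, some smooth, player-wise, $2M$-local transformation
universally preserves best responses and is not game-wise affine.
\item[(b)] For every $S$, some smooth $2M$-local transformation universally
preserves Nash equilibrium sets but not best responses.
\item[(c)] For $2\times2$ games, some player-wise $2$-local transformation
universally preserves best responses and is not game-wise affine.
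\item[(d)] For every $S$, some polynomial transformation of order at most $2$
universally preserves Nash equilibrium sets and is game-wise affine, but is not
a game-wise PAT.
\end{enumerate}
\end{prop}

Part (c) shows that an exact threshold of $2M$ needs some assumption on the size
of the game. Part (d) shows that low order and equilibrium preservation do not
make the scaling factors positive. This is why Theorem~\ref{thm:ne} is stated
for local transformations.

\section{Local Transformations that Preserve Nash Equilibrium Sets or
Best-Response Sets}\label{sec:main}

Our first theorem allows each new payoff to depend on all players' payoffs.

\begin{thm}\label{thm:ne}
Let $H$ be $d$-local, where $d=1$ or $d\le M/(2N)-1$. The following are
equivalent:
\begin{enumerate}
\item[(i)] $H$ universally preserves Nash equilibrium sets;
\item[(ii)] $H$ universally preserves best responses;
\item[(iii)] $H$ is a game-wise PAT.
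\end{enumerate}
For $d=1$, the factors $\alpha_i$ in (iii) can be chosen independently of the
game.
\end{thm}

By Proposition~\ref{prop:limits}, both (i)$\Rightarrow$(ii) and
(ii)$\Rightarrow$(iii) fail at $d=2M$. The threshold is therefore $\Theta(M)$
for every fixed $N$. In general it is determined up to a factor $O(\log M)$,
since $M\ge2^{N-1}$. Our second theorem matches
Proposition~\ref{prop:limits}(a) exactly.

\begin{thm}\label{thm:br}
Suppose every player has at least seven strategies. Let $H$ be $(2M-1)$-local
or, more generally, of order at most $2M-1$. Then (ii) and (iii) are equivalent.
If $H$ is also player-wise, both are equivalent to (i).
\end{thm}

We record two consequences of Theorem~\ref{thm:ne}. The first holds for every
$S$ and contains the main theorem of \cite{TC}.

\begin{cor}
Let $u'_i(p)=h^i_p(u_1(p),\dots,u_N(p))$ for arbitrary functions
$h^i_p:\R^N\to\R$. Then (i) and (ii) are each equivalent to $H$ being a PAT.
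\end{cor}
\begin{proof}
$H$ is $1$-local. Under (iii), the difference $u'_i(a,k)-\alpha_iu_i(a,k)$ is
the same for all $a$. It is thus a function of $G(1,k)$ alone and also of
$G(2,k)$ alone, so it is constant.
\end{proof}

\begin{cor}
For $H$ as in Theorem~\ref{thm:ne}, properties (i)--(iii) are also equivalent to
preserving the set of correlated equilibria of every game.
\end{cor}
\begin{proof}
A game-wise PAT multiplies each incentive constraint by a positive number.
Conversely, the Nash equilibria are the correlated equilibria that are product
distributions.
\end{proof}

To prove the theorems, fix a player $i$. A \emph{contrast} is a vector
$x\in\R^S$ that sums to zero in every column. The \emph{basic contrast}
$\con{ab}{k}$ is the indicator of $(a,k)$ minus the indicator of $(b,k)$. For
any fixed row $c$, the vectors $\con{ac}{k}$ span all contrasts. Define the
following functions of the game:
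\[
U(x)=\sum_px(p)u_i(p),\qquad F(x)=\sum_px(p)u'_i(p),\qquad
Q(x,y)=F(x)U(y)-F(y)U(x).
\]
Being game-wise affine means that, for each player and at each game, $F$ is a
multiple of $U$ as a linear form on contrasts. At a game with $U\ne0$, this says
exactly that $Q=0$.

Given games $G^0,G^1$ and $Z\subseteq S$, let $G^Z$ agree with $G^1$ on $Z$ and
with $G^0$ elsewhere. Put
\[
\Delta_Xf=\sum_{Z\subseteq X}(-1)^{|X\setminus Z|}f(G^Z),
\qquad \delta_t=u^1_i(t)-u^0_i(t).
\]
We write $X+t$ and $X-t$ for adding and removing one outcome.

\begin{lemma}\label{lem:witness}
Let $H$ have order at most $d$, and suppose $Q$ is not identically zero. Then
there are games $G^0,G^1$ and a set $T\subseteq S$ of size $D\le d+1$, with
$\delta_t=1$ for $t\notin T$, such that the alternating bilinear forms
$q_X:=\Delta_XQ$ for $|X|=D$ have the following properties.
\begin{enumerate}
\item[(a)] $q_T\ne0$.
\item[(b)] If a game $\Gamma$ vanishes on $X$, and $Q(x,y)=0$ at $\Gamma+G^Z$
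for all $Z\subseteq X$, then $q_X(x,y)=0$.
\item[(c)] For $|Y|=D+1$ and all contrasts $x,y,z$,
\begin{equation}\label{eq:exchange}
\sum_{t\in Y}\delta_t\bigl[z(t)\,q_{Y-t}(x,y)+x(t)\,q_{Y-t}(y,z)
+y(t)\,q_{Y-t}(z,x)\bigr]=0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
Take a largest set on which $Q$ has a nonzero mixed difference. Differences of
that size do not depend on the payoffs outside the set, which gives (b). Part
(c) comes from the three-term relation between $2\times2$ minors.
\end{proof}

To use (b), we must force $Q(x,y)$ to vanish without controlling the payoffs in
$X$. The next lemma does so by changing payoffs only at the neighbors of one
outcome. The column $k$ may be far from that outcome.

\begin{lemma}\label{lem:necomp}
Suppose $\NE(G)\subseteq\NE(H(G))$ for all $G$. Let $p=(c,l)$ and $(a,k)$ be
outcomes, and let $R>0$. There is a game $\Gamma$, vanishing outside the
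neighbors of $p$, such that
\[
Q(\con{ac}{k},\con{ac}{l})=0\quad\text{at every game }\Gamma+E
\text{ with }\|E\|_\infty\le R.
\]
\end{lemma}
\begin{proof}[Proof sketch]
Let $J$ be the set of opponents on which $k$ and $l$ differ. For every nonempty
$I\subseteq J$ we create a robust equilibrium near $p$ in which exactly $i$ and
the players in $I$ mix. Player $i$ is indifferent between $a$ and $c$ at all of
them, before and after the transformation. These $2^{|J|}-1$ conditions form a
triangular linear system.
\end{proof}

This leads to a statement that needs only one inclusion between the equilibrium
sets.

\begin{prop}\label{prop:affine}
Suppose $\NE(G)\subseteq\NE(H(G))$ for all $G$. Then $H$ is game-wise affine in
each of the following cases:
\begin{enumerate}
\item[(a)] $H$ has order at most $d$, where $d\le M/(2N)-1$;
\item[(b)] $H$ is real-analytic, of any order;
\item[(c)] $H$ has order at most $1$. Here the factors $\alpha_i$ can be chosen
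constant.
\end{enumerate}
\end{prop}
\begin{proof}[Proof sketch]
For (a), a counting argument finds two outcomes at distance at least two from
the witness $T$ and from each other. We apply Lemma~\ref{lem:necomp} at both,
and two uses of \eqref{eq:exchange} give $q_T=0$. For (b),
Lemma~\ref{lem:necomp} gives identities on open sets, which extend to all games.
In case (c) we show that each $F(x)$ is affine in the payoffs, and argue as in
(b).
\end{proof}

It remains to determine the signs of the factors.

\begin{proof}[Proof of Theorem~\ref{thm:ne}]
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate. Assume
(i). By Lemma~\ref{lem:order} and Proposition~\ref{prop:affine}, $H$ is
game-wise affine.

Call $\hat G$ a \emph{test game} for $i$ if it has a column $l$ of the following
kind. In column $l$, player $i$ gets $1$ in row $1$ and $0$ in the other rows,
and every other player gets more than any payoff outside that column. Then
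$(1,l)$ is a strict equilibrium of $\hat G$. It is an equilibrium of
$H(\hat G)$, so $\alpha_j(\hat G)\ge0$ for all $j$. If $\alpha_i(\hat G)=0$,
then $(2,l)$ is an equilibrium of $H(\hat G)$ but not of $\hat G$. Hence
$\alpha_i(\hat G)>0$. For $d=1$ the factors are constant, and we are done.

Now let $d\le M/(2N)-1$, and take any game $G$. If $U=0$ at $G$, then $F=0$ and
we may take $\alpha_i(G)=1$. Otherwise choose $x=\con{ab}{k}$ with $U(x)\ne0$.
Collect $(a,k)$, $(b,k)$ and the outcomes queried on $G$ for $u'_i(a,k)$ and
$u'_i(b,k)$. These are at most $2d+2<M$ outcomes, so some column contains none
of them. Overwrite that column to obtain a test game $\hat G$. Neither $U(x)$
nor $F(x)$ changes, so $\alpha_i(G)=F(x)/U(x)=\alpha_i(\hat G)>0$.
\end{proof}

For Theorem~\ref{thm:br}, the witness may be so large that every outcome has a
neighbor in it. We use a different construction, which needs only one column
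that the witness meets at most once.

\begin{lemma}\label{lem:brcomp}
Suppose every player has at least seven strategies and $H$ universally preserves
best responses. Put $K=|S^{-i}|$. Let $X\subseteq S$ and distinct rows $a,c,c'$
be such that
\begin{itemize}
\item some column contains at most one outcome of $X$, and
\item rows $c$ and $c'$ have at least $2K/7$ and $3K/7$ outcomes outside $X$,
respectively.
\end{itemize}
For every finite set $\mathcal E$ of games, there is a game $\Gamma$ vanishing
on $X$ such that $Q(x,y)=0$ at $\Gamma+E$ for all $E\in\mathcal E$ and all
contrasts $x,y$ supported on rows $a,c,c'$.
\end{lemma}
\begin{proof}[Proof sketch]
Make each of the three rows much better than all others in a column of its own.
Then each pair of them ties for best response along a piece of a hypersurface.
After a perturbation this hypersurface is irreducible, and it determines the
payoff difference of the pair up to a factor. The three factors must agree.
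\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:br}]
A witness has at most $2K$ outcomes. Either it meets some column at most once,
or it meets every column exactly twice. In both cases \eqref{eq:exchange}
expresses $q_T(x,y)$ through sets to which Lemma~\ref{lem:brcomp} applies. In
the second case it does so by moving one outcome to another column.
\end{proof}

\section{Further Related Literature}\label{sec:lit}

The closest result is the theorem of Tewolde and Conitzer \cite{TC}. We know of
no earlier extension of it to transformations that read several payoffs. Marris,
Gemp and Piliouras \cite{MGP} determine how many degrees of freedom a linear
equilibrium-preserving map can remove from a player's payoffs.
Proposition~\ref{prop:affine}(b) gives the form of every analytic map that
preserves Nash equilibria.

Other work compares two given games. Liu \cite{Liu} and Morris and Ui \cite{MU}
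study best-response equivalence. The idea that ties force proportional payoff
differences, and that the factors can be compared along triples of strategies,
comes from this literature, and we use it in Lemma~\ref{lem:brcomp} and
Proposition~\ref{prop:affine}(b). Alanqary, Baba, Wu and Bayen \cite{ABWB}
describe best-response classes under correlated beliefs, for generic games
without weakly dominated actions. These classes can be larger than PAT classes.
Du \cite{Du} shows that deciding whether two bimatrix games have the same
equilibria is co-NP-hard. Our results concern the information needed to leave a
PAT class by a rule that is safe on all games, including degenerate ones.

Brill, Freeman and Conitzer \cite{BFC} study completions of partially specified
games, asking which actions can or must occur in equilibrium. The choice of a
largest nonzero mixed difference in Lemma~\ref{lem:witness} adapts the
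maximal-monomial argument from decision-tree complexity; see \cite{BW}.

\section{Conclusion}

The special role of positive affine transformations extends far beyond
separability. With at most $M/(2N)-1$ queries per payoff, a transformation that
preserves all Nash equilibrium sets cannot take any game out of its PAT class.
With $2M$ queries it can. When every player has at least seven strategies, $2M$
is the exact threshold for preserving best responses, and also for player-wise
preservation of Nash equilibria.

Two questions remain. We have not closed the factor of about $4N$ for
equilibrium-preserving transformations that read other players' payoffs. We also
do not claim that seven is the smallest number of strategies for which
Theorem~\ref{thm:br} holds.

\appendix

\section{Proofs for Section~\ref{sec:restr}}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Payoffs that are not mentioned stay unchanged. For (a) and (b), choose $i$ with
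$|S^{-i}|=M$, fix a column $l$, and put
\[
\Phi(G)=\prod_{k\in S^{-i}}\varphi\bigl(u_i(2,k)-u_i(1,k)\bigr).
\]
This smooth function reads $2M$ outcomes, including $(1,l)$. It is positive if
row $2$ strictly dominates row $1$, and zero otherwise.

(a) Subtract $\Phi(G)$ from $u_i(1,l)$. Whenever this changes anything, row $1$
is strictly dominated before and after, so best responses are preserved. At such
a game, the nonzero difference between rows $1$ and $2$ changes in column $l$
and in no other column. No single factor $\alpha_i(G)$ produces this.

(b) Add $\Phi(G)$ to $u_j(1,l)$ for one player $j\ne i$. Whenever this changes
anything, row $1$ is unused in all equilibria of both games, so the equilibrium
sets agree. If $u_j=0$ and $\Phi(G)>0$, then player $j$ is always indifferent in
$G$ but not in $H(G)$.

(c) Put $e_k=u_1(1,k)-u_1(2,k)$ and define
\[
u'_1(1,1)=(3+\sign e_1)e_1,\qquad u'_1(1,2)=(3-\sign e_2)e_2,\qquad
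u'_1(2,1)=u'_1(2,2)=0.
\]
Best responses to $(y_1,y_2)$ are determined by the sign of $y_1e_1+y_2e_2$. If
$e_1e_2<0$, the two positive multipliers are equal. Otherwise the two terms
cannot have opposite signs, and positive multipliers preserve the sign of their
sum. However, $(e_1,e_2)=(1,1)$ is sent to $(4,2)$.

(d) Let $G^*$ be a game in which strategy $1$ is strictly dominant for every
$j\ne1$, and $u_1$ is constant on the column $(1,\dots,1)$ but not on every
column. Let $H$ multiply $u_1$ by $\|G-G^*\|_2^2$. This has order at most $2$
and is a positive rescaling at every $G\ne G^*$. In both $G^*$ and $H(G^*)$, the
equilibria are the profiles in which all $j\ne1$ play $1$. But
$\alpha_1(G^*)$ must be $0$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

We use two elementary observations.

\emph{Lines.} A set of cells of a matrix that lies in no single row and no
single column contains two cells that share neither a row nor a column.

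\emph{Triangles.} Write $U_{ab}$ and $F_{ab}$ for the vectors
$(U\con{ab}{k})_k$ and $(F\con{ab}{k})_k$. Suppose $U_{ab}$ and $U_{bc}$ are
linearly independent, and $F_{ab}$, $F_{bc}$, $F_{ac}$ are multiples of
$U_{ab}$, $U_{bc}$, $U_{ac}$, respectively. Then the three factors coincide,
because $U_{ac}=U_{ab}+U_{bc}$ and $F_{ac}=F_{ab}+F_{bc}$.

\subsection{Mixed Differences}

Say that $f$ has \emph{degree at most $D$} if $\Delta_Xf=0$ for all pairs
$G^0,G^1$ and all $|X|>D$.

\begin{lemma}\label{lem:diff}
A function of order at most $D$ has degree at most $D$. If $f$ has degree at
most $D$, then:
\begin{enumerate}
\item[(a)] for $|X|=D$, the number $\Delta_Xf$ depends only on the restrictions
of $G^0$ and $G^1$ to $X$;
\item[(b)] for $|Y|=D+1$, we have
$\Delta_Y\bigl(f\,U(x)\bigr)=\sum_{t\in Y}\delta_t\,x(t)\,\Delta_{Y-t}f$.
\end{enumerate}
\end{lemma}
\begin{proof}
$\Delta_X$ annihilates any function that ignores some outcome of $X$. This gives
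the first claim.

(a) The values of $G^1$ outside $X$ do not occur in $\Delta_Xf$. Replacing
$G^0(t)$ by a vector $\xi$, for one $t\notin X$, changes $\Delta_Xf$ by
$\Delta_{X+t}f$ computed with $G^1(t)=\xi$. This is zero.

(b) For $t\notin Y$ we have $\Delta_Y(f\,u_i(t))=u^0_i(t)\Delta_Yf=0$. For
$t\in Y$, the value of $u_i(t)$ at $G^Z$ is
$u^1_i(t)-\delta_t\mathbf 1[t\notin Z]$. Hence
\[
\Delta_Y(f\,u_i(t))=u^1_i(t)\Delta_Yf+\delta_t\Delta_{Y-t}f
=\delta_t\Delta_{Y-t}f.
\]
Sum these identities with weights $x(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Every $Q(x,y)$ has order at most $d+1$. Choose $T$ of maximum size $D$ such that
$\Delta_TQ(x,y)\ne0$ for some contrasts $x,y$ and some $G^0,G^1$. Such a set
exists, because $\Delta_\emptyset f=f(G^0)$. Then $D\le d+1$, part (a) holds,
and every $Q(x,y)$ has degree at most $D$. Changing $G^1$ outside $T$ does not
affect $q_T$, so we may arrange that $\delta_t=1$ there.

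By Lemma~\ref{lem:diff}(a), we may compute $q_X$ from the pair
$\Gamma+G^0,\Gamma+G^1$ whenever $\Gamma$ vanishes on $X$. This gives (b).
Finally, expanding the definition of $Q$ shows that
\[
Q(x,y)U(z)+Q(y,z)U(x)+Q(z,x)U(y)=0.
\]
Apply $\Delta_Y$ and Lemma~\ref{lem:diff}(b) to obtain (c).
\end{proof}

\subsection{Nash Equilibria}

\begin{proof}[Proof of Lemma~\ref{lem:necomp}]
The claim is trivial if $a=c$ or $k=l$, so assume otherwise. Put $r=(a,k)$, and
call player $j$ \emph{active} if $r_j\ne p_j$. The active players are $i$ and a
nonempty set $J$ of opponents. For active $j$, let $p^j$ be the neighbor of $p$
in which $j$ plays $r_j$. For distinct active $j,v$, put $L_{jv}=1$ if
$i\in\{j,v\}$ and $L_{jv}=-1$ otherwise.

\paragraph{1. The game.}
For small $\eps>0$, define the payoffs $\Gamma_j$ of $\Gamma$ as follows:
\begin{itemize}
\item $\Gamma_j(p^j)=-\eps^{-1}$ for active $j$;
\item $\Gamma_j(t)=-\eps^{-2}$ for every player $j$ and every other neighbor $t$
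of $p$ at which $j$ is the deviating player;
\item $\Gamma_j(p^v)=-L_{jv}\,\eps^{-2}$ for distinct active $j,v$.
\end{itemize}
All remaining payoffs are zero.

For $\theta\in[0,3]^{J\cup\{i\}}$, let $s(\theta)$ be the following profile. Each
active $j$ plays $r_j$ with probability $\eps\theta_j$ and $p_j$ otherwise. Each
inactive $j$ plays $p_j$. Against $s(\theta)$ in $\Gamma+E$, an active player
$j$ earns
\[
-\eps^{-1}\sum_{v\ne j\text{ active}}L_{jv}\theta_v+O(1)\quad\text{from }p_j,
\qquad\qquad -\eps^{-1}+O(1)\quad\text{from }r_j.
\]
An inactive player $j$ earns $O(1)$ from $p_j$. Every other strategy of any
player earns $-\eps^{-2}+O(\eps^{-1})$, so it is not a best response when $\eps$
is small. The error terms are polynomials in $\theta$ whose coefficients obey
the stated bounds uniformly over $\|E\|_\infty\le R$.

Let $g_j(\theta)$ be $\eps$ times the advantage of $r_j$ over $p_j$. As
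$\eps\to0$, the functions $g_j$ converge in $C^1$, uniformly in $E$, to
\[
\bar g_i(\theta)=\sum_{v\in J}\theta_v-1,\qquad
\bar g_j(\theta)=\theta_i-\sum_{v\in J\setminus\{j\}}\theta_v-1\quad(j\in J).
\]

\paragraph{2. The equilibria.}
Let $\emptyset\ne I\subseteq J$, and set $\theta_v=0$ for $v\in J\setminus I$.
The equations $\bar g_j=0$ for $j\in I\cup\{i\}$ have the solution
\[
\theta_v=1/|I|\quad(v\in I),\qquad \theta_i=2-1/|I|.
\]
This linear system is nonsingular. Indeed, its homogeneous version reads
$\sum_{v\in I}\theta_v=0$ and $\theta_i+\theta_v=0$ for $v\in I$, which forces
$\theta=0$. At the solution, $\bar g_j=-1/|I|<0$ for $j\in J\setminus I$.

A nonsingular zero and strict inequalities persist under small $C^1$
perturbations. So we can fix $\eps$ such that, for every $E$ and every $I$, the
game $\Gamma+E$ has an equilibrium $s^I=s(\theta)$ in which $\theta_j>0$ exactly
for $j\in I\cup\{i\}$. We also take $3\eps<1$.

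\paragraph{3. The triangular system.}
Each $s^I$ is an equilibrium of both $\Gamma+E$ and $H(\Gamma+E)$, and player
$i$ uses both $a$ and $c$ in it. Hence $U\con{ac}{k'}$ and $F\con{ac}{k'}$ have
mean zero when the column $k'$ is drawn according to $s^I$. The same is then
true of
\[
\rho(k'):=Q(\con{ac}{k'},\con{ac}{l}).
\]
Let $l^I$ be the column that agrees with $k$ on $I$ and with $l$ elsewhere. The
columns of positive probability under $s^I$ are exactly the $l^{I'}$ with
$I'\subseteq I$. Since $\rho(l^\emptyset)=\rho(l)=0$, induction on $|I|$ gives
$\rho(l^I)=0$ for all $I$. For $I=J$ this says $\rho(k)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:affine}(a)]
Fix $i$. Suppose $Q$ is not identically zero, and apply
Lemma~\ref{lem:witness}.

\paragraph{1. Two reference outcomes.}
The number of outcomes that lie in $T$ or have a neighbor in $T$ is at most
\[
(d+1)\Bigl(1+\sum_j(m_j-1)\Bigr)<(d+1)N\max_jm_j\le|S|/2.
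\]
Each row and each column has at most $|S|/2$ outcomes. By the observation on
lines, the remaining outcomes include $p=(c,l)$ and $p'=(c',l')$ with $c\ne c'$
and $l\ne l'$. The set $\Omega=T+p+p'$ contains no neighbor of $p$ and no
neighbor of $p'$. Lemmas~\ref{lem:necomp} and~\ref{lem:witness}(b) therefore
give
\begin{equation}\label{eq:refs}
q_X(\con{ac}{k},\con{ac}{l})=0,\qquad
q_X(\con{ac'}{k},\con{ac'}{l'})=0
\end{equation}
for all $a,k$ and all $X\subseteq\Omega$ of size $D$.

\paragraph{2. A common reference contrast.}
Let $X\subseteq T+p$ have size $D$, and let $a\ne c$. We claim that
\begin{equation}\label{eq:kernel}
q_X(x,\con{ac'}{l})=0\quad\text{for every contrast }x.
\end{equation}
This is trivial for $a=c'$. Otherwise use \eqref{eq:exchange} with $Y=X+p'$,
$y=\con{ac'}{l}$ and $z=\con{ac'}{l'}$. The contrast $y$ is supported on
neighbors of $p$, so it vanishes on $Y$. On $Y$, the contrast $z$ is $-1$ at
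$p'$ and zero elsewhere. Also $q_{Y-t}(y,z)=0$ for all $t\in Y$, by
\eqref{eq:refs}. What remains of \eqref{eq:exchange} is $-q_X(x,y)=0$, as
claimed.

Put $w=\con{c'c}{l}$. Since $w=\con{ac}{l}-\con{ac'}{l}$, equations
\eqref{eq:refs} and \eqref{eq:kernel} give $q_X(\con{ac}{k},w)=0$ for all
$a\ne c$ and all $k$. Thus $q_X(\cdot,w)=0$ for every $X\subseteq T+p$ of size
$D$.

\paragraph{3. The contradiction.}
Use \eqref{eq:exchange} with $Y=T+p$, $z=w$ and arbitrary $x,y$. On $Y$, the
contrast $w$ is $-1$ at $p$ and zero elsewhere. The terms involving
$q_{Y-t}(y,w)$ and $q_{Y-t}(w,x)$ vanish by Step~2. Hence $q_T(x,y)=0$,
contradicting Lemma~\ref{lem:witness}(a). So $Q$ is identically zero, and $F$ is
a multiple of $U$ at every game with $U\ne0$.

\paragraph{4. Games with $U=0$.}
Let $G^0$ be such a game and let $x=\con{ab}{k}$. Choose a set $X$ of $d+1$
outcomes in distinct columns other than $k$, which is possible since $d+1<M$.
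Obtain $G^1$ by raising $u_i$ by one on $X$. For nonempty $Z\subseteq X$, the
game $G^Z$ has $U\ne0$ and $U(x)=0$, hence $F(x)=0$. Since $\Delta_XF(x)=0$, we
get $F(x)=0$ at $G^0$ as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:affine}(b)]
We use only that each $F(x)$ is analytic. By Lemma~\ref{lem:necomp}, each
function $Q(\con{ac}{k},\con{ac}{l})$ vanishes on a nonempty open set of games,
and hence everywhere.

On a dense set of games, $U_{ac}\ne0$ for all $a\ne c$, and $U_{ab},U_{bc}$ are
independent for all distinct $a,b,c$. At these games each $F_{ac}$ is a multiple
of $U_{ac}$, and all the factors agree by the observation on triangles. So $Q=0$
on a dense set, and by continuity everywhere.

Finally, let $x$ be a basic contrast. A game with $U=0$ is a limit of games with
$U\ne0$ and $U(x)=0$, obtained by perturbing another column. These games have
$F(x)=0$, and so does their limit.
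\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:affine}(c)]
Write $F(x)=\sum_tf_{x,t}(G(t))$, with $f_{x,t}$ linear in $x$. We show that
each $f_{x,t}$ is affine. Fix $t=(b,k')$. It suffices to treat $x=\con{ab}{k}$
with $a\ne b$, because these contrasts span.

If $k'\ne k$, put $l=k'$ and $p=t$. If $k'=k$, choose any $l\ne k$ and put
$p=(a,l)$. In both cases $t$ is not a neighbor of $p$. Put $y=\con{ab}{l}$ and
$e=(a,l)$. For $R\ge1$, Lemma~\ref{lem:necomp} gives a game $\Gamma$ with
$\Gamma(t)=0$ such that $Q(x,y)=0$ at $\Gamma+E$ whenever $\|E\|_\infty\le R$.

Let $G^0=\Gamma$. Obtain $G^1$ by raising $u_i(e)$ by one and setting
$G^1(t)=\xi\in[-R,R]^N$. We have $y(e)=1$ and $x(e)=0$, so
Lemma~\ref{lem:diff}(b) gives
\[
0=\Delta_{\{t,e\}}Q(x,y)
=f_{x,t}(\xi)-f_{x,t}(0)
+\xi_i\bigl[y(t)\Delta_{\{e\}}F(x)-x(t)\Delta_{\{e\}}F(y)\bigr].
\]
The bracket does not depend on $\xi$. Thus $f_{x,t}$ is affine on $[-R,R]^N$ for
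every $R$, and hence on $\R^N$.

The proof of (b) now shows that $H$ is game-wise affine. For a nonzero basic
contrast $x$, the affine function $F(x)$ therefore vanishes on the hyperplane
$U(x)=0$. So $F(x)=\alpha_xU(x)$ for a constant $\alpha_x$. Evaluating at a game
in which the payoffs of $i$ are pairwise distinct shows that all $\alpha_x$ are
equal.
\end{proof}

\subsection{Best Responses}

\begin{proof}[Proof of Lemma~\ref{lem:brcomp}]
Let column $l$ contain at most one outcome of $X$. Since $K\ge7$, rows $c$ and
$c'$ have at least two and three outcomes outside $X$, respectively. So we can
choose columns $l_1,l_2$ such that $l,l_1,l_2$ are distinct and
$(c,l_1),(c',l_2)\notin X$.

\paragraph{1. The game.}
Only player $i$ has nonzero payoffs in $\Gamma$. For large $\Lambda$, give her
$\Lambda$ at $(c,l_1)$ and at $(c',l_2)$. If $(a,l)\notin X$, give her $\Lambda$
there too. If $(a,l)\in X$, give her $-\Lambda$ at all other outcomes of column
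$l$, which lie outside $X$. All other payoffs are zero. Finally, add a
perturbation $\eta$ with $\|\eta\|_\infty\le1$, supported on the outcomes of
rows $c,c'$ outside $X$.

Divide her payoffs in $\Gamma+E$ by $\Lambda$ and, if $(a,l)\in X$, add one to
column $l$. This preserves her best responses and rescales $U$. As
$\Lambda\to\infty$, the resulting table converges, uniformly in $E\in\mathcal E$
and $\eta$, to the table with ones at $(a,l)$, $(c,l_1)$, $(c',l_2)$ and zeros
elsewhere.

\paragraph{2. Ties.}
Represent the opponents' strategies by positive vectors $s^v$, without
normalization, and put $s(k)=\prod_{v\ne i}s^v_{k_v}$. Then $\log s(k)$ is the
inner product of $\log s$ with the $0/1$ incidence vector of $k$. Three distinct
$0/1$ vectors are affinely independent. So the ratios between $s(l)$, $s(l_1)$
and $s(l_2)$ can be prescribed freely.

Consider the pair $a,c$; the other two pairs are treated in the same way. Choose
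$s_*$ with $s_*(l)=s_*(l_1)>s_*(l_2)$. In the limit table, rows $a$ and $c$ tie
at $s_*$ and strictly beat all other rows. Choose a coordinate $\tau$ of $s$
that occurs in the monomial $s(l)$ but not in $s(l_1)$. At the game $\Gamma+E$,
write
\[
P(s):=\sum_ks(k)\,U\con{ac}{k}=A+\tau B,\qquad
P'(s):=\sum_ks(k)\,F\con{ac}{k}=A'+\tau B',
\]
where the polynomials $A,B,A',B'$ do not involve $\tau$.

The polynomial $P/\Lambda$ tends to $s(l)-s(l_1)$, whose $\tau$-derivative at
$s_*$ is positive. Hence the following holds for large $\Lambda$, uniformly in
$E$ and $\eta$. For all values of the other coordinates near those of $s_*$, we
have $B\ne0$, and setting $\tau=-A/B$ gives a positive profile at which both $a$
and $c$ are best responses. They remain best responses in $H(\Gamma+E)$, so
$P'=0$ there. Thus $A'B-AB'$ vanishes on an open set, and hence identically.
Equivalently,
\begin{equation}\label{eq:divides}
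BP'=B'P.
\end{equation}
Fix $\Lambda$ so large that this holds for all three pairs, and that $U_{ac}$
and $U_{cc'}$ are independent, as they are in the limit table.

\paragraph{3. Irreducibility.}
We choose $\eta$ so that $P$ is irreducible for all three pairs and all
$E\in\mathcal E$. For $N=2$ this is automatic, since $P$ is a nonzero linear
form.

Let $N\ge3$. The polynomial $P$ is homogeneous of degree one in each $s^v$, and
its factors are also homogeneous in each $s^v$. A nontrivial factorization
therefore splits the opponents into two nonempty groups. The coefficient matrix
of $P$, indexed by the pure profiles of these two groups, then has rank one.

Fix such a split. The matrix has $K$ cells, at least seven rows and at least
seven columns, so each of its lines has at most $K/7$ cells. Each of our three
pairs contains $c$ or $c'$, so at least $2K/7$ cells can be varied independently
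through $\eta$. Two of these share neither a row nor a column. The $2\times2$
minor through them is a nonzero polynomial in $\eta$. There are finitely many
splits, pairs and games $E$, so some admissible $\eta$ makes all these minors
nonzero.

\paragraph{4. Conclusion.}
The irreducible polynomial $P$ involves $\tau$, so it does not divide the
nonzero polynomial $B$. By \eqref{eq:divides}, it divides $P'$. Since
$\deg P'\le N-1=\deg P$, the quotient is constant. Thus $F_{ac}$ is a multiple
of $U_{ac}$, and likewise for the other two pairs. The three factors agree by
the observation on triangles. Hence $Q$ vanishes on contrasts supported on rows
$a,c,c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:br}]
As before, (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Assume (ii), fix $i$, and put
$K=|S^{-i}|$. Suppose $Q$ is not identically zero. Lemma~\ref{lem:witness} gives
a set $T$ with $|T|\le2M\le2K$ and basic contrasts $x,y$, in columns $k,k'$,
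such that $q_T(x,y)\ne0$.

Let $c,c'$ be the two rows containing the fewest outcomes of $T$. Together they
contain at most $2|T|/m_i\le4K/7$ of them. Let $C$ be the set of columns in
which both rows avoid $T$. Then $|C|\ge3K/7\ge3$. Choose $l_0\in C$ as follows.
\begin{itemize}
\item If some column $l$ meets $T$ at most once, take $l_0\ne l$.
\item Otherwise every column meets $T$ exactly twice. Take $l_0\notin\{k,k'\}$.
\end{itemize}
Put $p=(c,l_0)$, $Y=T+p$ and $w=\con{cc'}{l_0}$. On $Y$, the contrast $w$ is $1$
at $p$ and zero elsewhere. So \eqref{eq:exchange} reads
\begin{equation}\label{eq:last}
q_T(x,y)=-\sum_{t\in Y}\delta_t
\bigl[x(t)\,q_{Y-t}(y,w)+y(t)\,q_{Y-t}(w,x)\bigr].
\end{equation}

Only outcomes $t$ in columns $k,k'$ contribute. For such $t$, the set $X=Y-t$
meets some column at most once: column $l$ in the first case, and the column of
$t$ in the second. Row $c$ has at least $3K/7-1\ge2K/7$ outcomes outside $X$,
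and row $c'$ has at least $3K/7$. Apply Lemma~\ref{lem:brcomp} with
$\mathcal E=\{G^Z:Z\subseteq X\}$ and each third row $a$ in turn. By
Lemma~\ref{lem:witness}(b), $q_X(\cdot,w)$ vanishes on the contrasts supported
on rows $a,c,c'$. As $a$ varies, these span all contrasts. So the right side of
\eqref{eq:last} is zero, a contradiction.

Hence $Q$ is identically zero. At a game with $U\ne0$ we obtain $F=\alpha U$.
Comparing best responses against a column on which $u_i$ is not constant gives
$\alpha>0$. At a game with $U=0$, every row is a best response to every column,
so (ii) gives $F=0$ and we may take $\alpha=1$. This proves (iii).

Finally, let $H$ be player-wise and assume (i). We derive (ii) by the
indifferent-opponents argument of \cite{TC}. Every profile is an equilibrium of
the zero game, and hence of its image. So, for each player, $H$ sends the zero
utility function to one under which she is always indifferent. Given $u_i$, set
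all other utilities to zero. In this game and in its image, the equilibria are
exactly the profiles at which player $i$ best responds. Thus $u_i$ and $u'_i$
have the same best-response sets. Since $u'_i$ depends only on $u_i$, this
proves (ii).
\end{proof}

\end{document}
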